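# Deterministic Bin Packing Fast Lower Bounds with Almost Square-Root Error

Claude

*Autonomous unpublished manuscript*

## Abstract

A lower bound for the Bin Packing problem is called fast if it costs no more than sorting the items. The fast lower bounds of Crainic, Perboli, Pezzuto, and Tadei guarantee an asymptotic worst-case ratio of 3/4. The approximation scheme of Jansen and Kraft yields a fast lower bound with additive error $OPT^{4/5+o(1)}$. We give a deterministic lower bound with additive error $OPT^{1/2+o(1)}$. It applies to arbitrary real volumes and takes $O(n)$ unit-cost real operations after sorting. It comes from an algorithm that, on sorted input, finds a dual feasible function within a factor $1-\varepsilon$ of the best one in $O(n)+\varepsilon^{-2-o(1)}$ operations. We also show that any fast method producing dual feasible functions with an error exponent below 1/2 yields a truly subquadratic algorithm for verifying $(\min,+)$-convolution inequalities.

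**Keywords:** Bin Packing, lower bounds, dual feasible functions

## 1 Introduction

An instance $I$ of the *Bin Packing* (BP) problem is a list of $n$ items with volumes $v_i\in(0,1]$. Its optimum $OPT(I)$ is the least number of unit bins that can hold them. Following Crainic, Perboli, Pezzuto, and Tadei [7], we call a lower bound on $OPT(I)$ *fast* if its cost is dominated by that of sorting the items. Their bounds are deterministic, accept arbitrary volumes, and take $O(n)$ time on sorted input. Their main result is an asymptotic worst-case ratio of at least 3/4.

We keep these three properties and obtain a bound $LB$ with

$$OPT(I)-OPT(I)^{1/2+o(1)}\ \le\ LB(I)\ \le\ OPT(I).$$

A ratio of 1 already follows from approximation schemes, so the relevant measure is the additive error. To our knowledge, the best error that a published scheme gives within the cost of sorting is $OPT^{4/5+o(1)}$. In terms of a relative accuracy $\varepsilon$, we reduce the cost of the bound from about $\varepsilon^{-5}$ to $\varepsilon^{-2-o(1)}$.

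Throughout, time is the number of unit-cost operations on real numbers: arithmetic, comparisons, and exponentials. It does not depend on the precision of the volumes.

The construction rests on two ideas. First, the exponentially many constraints on a dual feasible function are replaced by changing families of three-term inequalities. Accurate families are large but are rarely replaced, while inaccurate ones are small. Second, all these inequalities are solved by a single relaxation procedure that regularly retreats halfway to an earlier iterate. The retreats limit the oscillation of the iterates, and this lets us find each violated inequality in almost constant amortized time.

Section 2 reviews earlier bounds. Section 3 constructs the new bound, and Section 4 analyzes its worst case. Section 5 relates the exponent 1/2 to $(\min,+)$-convolution. The Annex summarizes the procedures.

## 2 Existing Lower Bounds for the BP Problem

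Let $W=\sum_i v_i$. A *dual feasible function* (DFF) is a function $u:[0,1]\to[0,1]$ such that $\sum_j u(x_j)\le1$ for every finite list with $\sum_j x_j\le1$. Its *value* is $u(I)=\sum_i u(v_i)$, and $\lceil u(I)\rceil\le OPT(I)$.

### 2.1 Fast Lower Bounds for the BP Problem

The identity function gives $L_1=\lceil W\rceil$, whose asymptotic worst-case ratio is 1/2. The bound $L_2$ of Martello and Toth [18] has ratio 2/3. Fekete and Schepers [10] reached 3/4 with an explicit family of DFFs. Crainic et al. [7] combined these bounds with reduction procedures, and showed that the combination has ratio at least 3/4 whenever the underlying bound dominates $L_1$.

### 2.2 Other Lower Bounds for the BP Problem

Chen and Srivastava [4] approach ratio 1 by solving the sub-instance of large items exactly, which is NP-hard in general.

The relaxation of Gilmore and Gomory [12] uses *patterns* $q\in\mathbb N^n$ with $q\cdot v\le1$, in which an item may be repeated:

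$$L_{GG}(I)=\min\Big\{\sum_q x_q:\ \sum_q q_ix_q\ge1\ \ \forall i,\ \ x\ge0\Big\}.$$

Every DFF gives a solution of the dual program. Conversely, an optimal dual solution $\pi$ gives the non-decreasing DFF $u^*(x)=\max\{q\cdot\pi: q\in\mathbb N^n,\ q\cdot v\le x\}$. Hence $L_{GG}(I)$ is the largest value of a DFF. Improving on Karmarkar and Karp [16], Hoberg and Rothvoss [14] proved that every instance satisfies

$$OPT(I)\le L_{GG}(I)+O\big(\log(2+L_{GG}(I))\big).\tag{1}$$

A recent preprint [19] shows that approximating $OPT$ within any additive constant is NP-hard.

Approximation schemes [11, 16, 20] also give lower bounds. The fastest published one that we know is due to Jansen and Kraft [15]. It uses $A\le(1+\varepsilon)OPT+c\log^2(1/\varepsilon)$ bins, for a constant $c$, and takes time $O(\varepsilon^{-5}\log^4(1/\varepsilon)+n\log(1/\varepsilon))$. Thus $(A-c\log^2(1/\varepsilon))/(1+\varepsilon)$ is a lower bound. With $\varepsilon=L_1^{-1/5+o(1)}$ it is fast and has error $OPT^{4/5+o(1)}$. The scheme solves about $\varepsilon^{-3}$ knapsack problems, so a faster knapsack algorithm alone does not bring its time bound near $\varepsilon^{-2}$.

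## 3 A New Fast Lower Bound

Fix an integer $k\ge2$ and let

$$M=2^k,\qquad T=M^k=2^{k^2}.$$

The notation $\hat O(\cdot)$ hides a factor $k^{O(k)}$, which is $T^{o(1)}$. Fixed powers of $M$ and of $\log T$ are $\hat O(1)$. We construct a DFF with relative error $\hat O(1/T)$ in time $O(n)+\hat O(T^2)$.

### 3.1 Reduction to short configurations

Let $I'$ consist of the items of volume greater than $1/T$. The other items are handled by the standard argument of [11].

**Lemma 1** $L_{GG}(I)\le\max\{L_{GG}(I'),\,W/(1-1/T)\}$.

**Proof.** Take an optimal solution for $I'$ that covers each item exactly once, and process the other items in turn. While the current item is not fully covered, choose a used pattern with free space at least $1/T$, or the empty pattern if there is none. Add as many copies of the item as fit. Do this for only as much of the pattern's weight as is needed to cover the item once.

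If the empty pattern is never chosen, the objective value does not change. Otherwise every final pattern has load above $1-1/T$, and the total load is $W$. ■

If $I'$ is empty we use the identity function, so assume that it is not. For $0\le g<k^2$, *class* $g$ consists of the $n_g$ items with volume in $(2^{-g-1},2^{-g}]$. Empty classes are omitted. Let

$$W'=\sum_g n_g2^{-g}\le 2L_{GG}(I'),\qquad \omega_g=n_g2^{-g}/W'.$$

For $t\in[0,1)$, let $q_g(t)$ be the $(\lfloor tn_g\rfloor+1)$-th smallest volume in class $g$. The *representatives* of the class are $r_g(1)=0$ and $r_g(b)=q_g((b-1)/T)$ for $2\le b\le T$.

A *profit vector* $f$ has one non-decreasing sequence $f_g(1),\dots,f_g(T)\in[0,2]$ for each class. It gives the profit $2^{-g}f_g(b)$ to the representative $r_g(b)$. Its *mean* is

$$m(f)=\sum_g\frac{\omega_g}{T}\sum_{b=1}^Tf_g(b).$$

Create $4k^2$ *slots* for each pair $(g,e)$ with $0\le e\le g$, and number all slots from 1 to $H\le4k^6$. A slot $j$ of type $(g,e)$ has $T$ *options*. Option $b$ stands for $2^e$ copies of $r_g(b)$, so its volume and profit are

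$$w_j(b)=2^er_g(b),\qquad p_j(b)=2^{e-g}f_g(b).$$

A *configuration* chooses one option per slot, with total volume at most 1. The *excess* of $f$ is the largest profit of a configuration, minus 1.

**Lemma 2**

*(a) There is a profit vector $f^*$ with entries in $[0,1]$, excess at most 0, and $W'm(f^*)\ge L_{GG}(I')-W'/T$.*

*(b) A profit vector $f$ with excess at most $\beta$, where $\beta\ge0$, yields a DFF $u$ with*
$$u(I)\ge\frac{W'\,(m(f)-2/T)}{1+\beta+1/T}.$$
*On sorted input, all the values $u(v_i)$ can be found in time $O(n)+\hat O(T)$.*

**Proof.** (a) Let $u^*$ be a non-decreasing optimal DFF for $I'$, and put $f^*_g(b)=2^gu^*(r_g(b))$. Dual feasibility gives the bounds on the entries and on the excess. For $(b-1)/T\le t<b/T$, the number $2^gu^*(q_g(t))$ is at most $f_g^*(b+1)$ if $b<T$, and at most 1 if $b=T$. Integrating over $t$ and summing over the classes gives $u^*(I')\le W'(m(f^*)+1/T)$.

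(b) For $x$ in the range of class $g$, let $\bar u(x)=2^{-g}f_g(b)$, where $b\ge2$ is the largest index with $r_g(b)\le x$. Let $\bar u(x)=0$ if there is no such class or index. Integration as above gives $\bar u(I)\ge W'(m(f)-2/T)$. We take $u=\bar u/(1+\beta+1/T)$ and evaluate it by merging two sorted lists.

It remains to show that a multiset of positive representatives with volume at most 1 has profit at most $1+\beta+1/T$. We use the exchange argument of Eisenbrand and Shmonin [9]. The multiset has fewer than $T$ elements, so rounding each profit down to a multiple of $T^{-2}$ loses at most $1/T$. Among the multisets with the same rounded profit, choose one of least volume. Subject to this, let its multiplicity vector $x$ be lexicographically largest.

The rounded profits of the subsets of the support of $x$ take at most $2T^3+1\le T^4$ values. If the support had more than $4k^2$ elements, two distinct subsets $S,S'$ would have equal rounded profit. Both vectors $x\pm(\mathbf 1_S-\mathbf 1_{S'})$ would then be non-negative and have the rounded profit of $x$. One of them would contradict the choice of $x$.

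Thus the support has at most $4k^2$ elements. Multiplicities in class $g$ are below $2^{g+1}$, so their binary digits can be assigned to the slots. Unused slots take option 1. Hence $x$ has profit at most $1+\beta$. ■

### 3.2 Checkpoints

One can certify a small excess by assigning potentials to all partial volumes, as in the dual of the arc-flow model [21]. With real volumes there are too many of these. The next theorem shows that a few *checkpoints* suffice for most configurations. The rounding in its proof is the one used for approximate knapsack counting [13]. Let $E=(H+1)^2$.

**Theorem 3** *Let $1\le\tau\le T$ be an integer. Give each option a weight $\mu_j(b)\in[1,2^\tau]$, give each configuration the product of the weights of its options, and let $\Phi$ be the total weight of all configurations. In time $\hat O(\tau T)$ one can compute $P_0=\{0\}$ and sets $P_1,\dots,P_H\subset[0,1]$, each containing 0 and 1 and of size $\hat O(\tau)$, with the following property.*

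*Let $f$ be any profit vector. Suppose that non-negative, non-decreasing functions $\varphi_j$ on $P_j$ satisfy*

$$\varphi_{j-1}(a)+p_j(b)\le\varphi_j(c)+\frac1\tau\quad\text{whenever }a+w_j(b)\le c,\qquad \varphi_H(1)\le1+\frac1\tau.\tag{2}$$

*Then the configurations with profit above $1+E/\tau$ have total weight at most $\Phi/M$.*

**Proof.** Let $\nu_0$ be the unit mass at 0. Given a measure $\nu_{j-1}$ on $P_{j-1}$, form $\nu'_j$ by placing the mass $\nu_{j-1}(a)\mu_j(b)$ at $a+w_j(b)$ for all $a,b$, discarding points above 1. Once $P_j$ is chosen, $\nu_j$ is obtained by moving each atom of $\nu_j'$ down to the nearest point of $P_j$.

We first put 0 in $P_j$. We then repeatedly add the first point at which the cumulative mass of $\nu'_j$ exceeds $1+1/H$ times its value at the previous point. Finally we add 1. The cumulative mass lies between 1 and $(2^\tau T)^H$, so this takes $\hat O(\tau)$ points. Whatever further points are added, $\nu_j[0,x]\le(1+1/H)\,\nu_j'[0,x]$.

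Let $F_j(x)$ be the total weight of the choices for slots $1,\dots,j$ with true volume at most $x$. By induction, for $0\le x\le1$,

$$F_j(x)\le\nu'_j[0,x]\le\nu_j[0,x]\le(1+1/H)^jF_j(x)\le3F_j(x).\tag{3}$$

Define $Z_j(x)$ in the same way for slots $j+1,\dots,H$. Running the above process beforehand, with the slots in reverse order, gives step functions $\tilde Z_j$ with $Z_j\le\tilde Z_j\le3Z_j$ on $[0,1]$.

Let $\pi_j$ be the measure with atoms $\pi_j(x)=\nu_j'(x)\tilde Z_j(1-x)$. Applying (3) to each choice for slots $j+1,\dots,H$ shows that its total mass is at most $9\Phi$. We complete $P_j$ by adding $9HM\tau$ equally spaced quantiles of $\pi_j$. Every open gap between consecutive points of $P_j$ then has $\pi_j$-mass at most $\Phi/(HM\tau)$. Each $\nu_j'$ has $\hat O(\tau T)$ atoms, so sorting and binary search give the stated time.

Now assume (2). Taking $a=c=1$ and $b=1$ shows that $\varphi_j\le H+1$ for $j\ge1$. Call a gap of $P_j$ *steep* if $\varphi_j$ rises across it by more than $(H+1)/\tau$. Each $P_j$ has at most $\tau$ steep gaps.

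For a configuration $(b_1,\dots,b_H)$, put $a_0=0$ and $x_j=a_{j-1}+w_j(b_j)$. Let $a_j$ and $c_j$ be $x_j$ rounded down and up to $P_j$. Since $x_j$ is at most the true volume of the first $j$ options, the configurations with $x_j=x$ have weight at most $\nu'_j(x)Z_j(1-x)\le\pi_j(x)$. Hence those with some $x_j$ in a steep gap have weight at most $\Phi/M$.

Every other configuration satisfies, for all $j$,

$$\varphi_{j-1}(a_{j-1})+p_j(b_j)\le\varphi_j(c_j)+\frac1\tau\le\varphi_j(a_j)+\frac{H+2}{\tau}.$$

Summing over $j$ bounds its profit by $1+(1+H(H+2))/\tau=1+E/\tau$. ■

### 3.3 A relaxation procedure with bounded oscillation

We now describe the procedure RELAX, which solves a changing system of inequalities such as (2). Its variable is a positive vector $y\in\mathbb R^D$, whose coordinates are divided into consecutive *segments*. A segment represents the non-decreasing sequence $Y$ in which $Y(i)$ is the sum of its first $i$ coordinates. Constraints are of two kinds.

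- A *family* is given by three sequences $Y_1,Y_2,Y_3$, not necessarily distinct, by coefficients $\alpha_1,\alpha_2,\alpha_3\in[-1,1]$, and by a set $\mathcal R$ of index triples. It consists of the inequalities
$$\alpha_1Y_1(a)+\alpha_2Y_2(b)+\alpha_3Y_3(c)\le0,\qquad(a,b,c)\in\mathcal R.$$
Membership in $\mathcal R$ must be testable in constant time. For each of the three indices, $\mathcal R$ must be closed under increasing it or closed under decreasing it. If the sequences have lengths $m_1,m_2,m_3$, the *size* of the family is $m_1m_2+m_2m_3+m_1m_3$.
- A *single inequality* has a coefficient vector in $[-1,1]^D$ with $\hat O(1)$ constant pieces.

Every inequality thus has the form $\langle s,y\rangle\le s_0$, where $\|s\|_\infty\le3$ and $s$ has $\hat O(1)$ constant pieces.

A caller activates and deactivates constraints and makes *requests*, possibly depending on earlier answers. The answer to a request must violate no active inequality by more than $\delta=1/T$. For the time bound we assume the following.

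- **H1)** $D$ and the numbers of activations and requests are $\hat O(T)$. At any time $\hat O(1)$ constraints are active. The sizes of all families sum to $\hat O(T^2)$.
- **H2)** Some $y^*\ge0$ with $\|y^*\|_1\le Q$ satisfies every inequality that is ever activated. The number $Q\ge1$ is known and is $\hat O(1)$.

Let $\Psi_0=Q\ln(QD)+1$, $B=2Q+2\Psi_0$, and $\eta=\delta/(36B)$. Operations on vectors are coordinatewise. RELAX starts from $y_0=(1/D,\dots,1/D)$ and works in nested *rounds*.

- A round of level 0, or *step*, takes an active inequality violated by more than $\delta/2$ and replaces $y$ by $y\exp(-\eta s)$.
- A round of level $i+1$ consists of $M$ rounds of level $i$ followed by a *retreat*. The retreat replaces $y$ by $\sqrt{y\,y'}$, where $y'$ is the vector at the start of the round.

Let $y_t$ be the vector after $t$ steps and all the retreats then due. At $y_t$, RELAX either answers the current request or makes a step, as decided by the search of Section 3.4. Neither $y$ nor the step counter is reset between requests.

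The step is a multiplicative update of the Winnow type [17]. The retreat is a geometric form of the Lookahead rule [22], whose nested use appears in [3]. A related recursion underlies Chubanov's relaxation method [5]. We use the retreats to obtain (4) below, by a chaining argument of Rademacher–Menshov type.

**Lemma 4** *Under H1 and H2, RELAX makes $\hat O(T^2)$ steps in total and completes rounds of only $O(k)$ levels. Moreover, there is a vector $\kappa$ with $\|\kappa\|_1=\hat O(1)$ such that $y_t\le\kappa$ for all $t$, and*

$$\sum_i\Big(\sqrt{y_{t_i}(\theta)}-\sqrt{y_{t_{i-1}}(\theta)}\Big)^2\le\kappa(\theta)\tag{4}$$

*for every coordinate $\theta$ and all times $t_0<t_1<\cdots$.*

**Proof.** Consider the potential

$$\Psi(y)=\sum_\theta\Big(y^*(\theta)\ln\frac{y^*(\theta)}{y(\theta)}-y^*(\theta)+y(\theta)\Big).$$

We have $\Psi(y_0)\le\Psi_0$, and $\ln x\le x-1$ gives $\Psi(y)\ge\|\sqrt y-\sqrt{y^*}\|_2^2$. Hence $\Psi(y)\le\Psi_0$ implies $\|y\|_1\le B$.

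For a completed round $\rho$, let its *gain* $G_\rho$ be the decrease of $\Psi$ from its start to its end. Let $\Delta_\rho$ be the corresponding change of $\sqrt y$.

Consider a step from a vector with $\|y\|_1\le B$. Since $\exp(-x)\le1-x+x^2$ for $|x|\le1$,

$$G_\rho\ge\eta\langle s,y-y^*\rangle-9\eta^2B\ge\frac{\eta\delta}2-9\eta^2B=\frac{\delta^2}{144B}.$$

Also $\|\Delta_\rho\|_2^2\le9\eta^2B\le G_\rho$.

For a round of higher level, with start $y'$ and vector $y$ before the retreat, we use the identity

$$\Psi\big(\sqrt{yy'}\big)=\tfrac12\Psi(y)+\tfrac12\Psi(y')-\tfrac12\big\|\sqrt y-\sqrt{y'}\big\|_2^2.$$

Each coordinate of $\sqrt{yy'}$ lies between those of $y$ and $y'$. Therefore

$$G_\rho\ge\tfrac12\sum_{\rho'}G_{\rho'}+\tfrac12\|\Delta_\rho\|_2^2,\tag{5}$$

where $\rho'$ ranges over the $M$ sub-rounds of $\rho$.

Let $C(t)$ be the set of maximal rounds completed at time $t$. These rounds lead consecutively from $y_0$ to $y_t$. By induction on $t$, all gains are positive and $\Psi(y_t)\le\Psi_0$, so the estimate for steps always applies.

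By (5), a round of level $i$ gains at least $(M/2)^i\delta^2/(144B)$. Let $J$ be the least $i$ for which this exceeds $\Psi_0$. No round of level $J$ is completed. Since $(M/2)^J=\hat O(T^2)$, we have $J=O(k)$, and the number of steps is less than $M^J=\hat O(T^2)$.

The gains of the maximal completed rounds sum to at most $\Psi_0$. By (5), the gains of all completed rounds sum to at most $2^J\Psi_0$, and so $\sum_\rho\|\Delta_\rho\|_2^2\le2^{J+1}\Psi_0$. Define

$$\kappa(\theta)=\frac2D+4MJ\sum_\rho\Delta_\rho(\theta)^2.$$

Then $\|\kappa\|_1=\hat O(1)$. We have $\sqrt{y_t}=\sqrt{y_0}+\sum_{\rho\in C(t)}\Delta_\rho$ and $|C(t)|\le MJ$, so the Cauchy–Schwarz inequality gives $y_t\le\kappa$.

Finally, $\sqrt{y_{t_i}}-\sqrt{y_{t_{i-1}}}$ is a signed sum of the $\Delta_\rho$ over the symmetric difference of $C(t_i)$ and $C(t_{i-1})$, which has at most $2MJ$ members. A round belongs to $C(t)$ for an interval of times, so it occurs in at most two of these symmetric differences. The Cauchy–Schwarz inequality now gives (4). ■

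### 3.4 Finding a violated inequality

Build a balanced binary tree on each segment. We call the index sets of its nodes *tree intervals*. Let $h=\hat O(1)$ bound the number of levels of every tree, and put $\delta'=\delta/(12h)$.

Each tree interval $V$ stores a copy $\tilde y(V)$ of its mass $y(V)=\sum_{\theta\in V}y(\theta)$. Whenever $|y_t(V)-\tilde y(V)|>\delta'$, the copy is refreshed. We call this an *event* at $V$.

A prefix $\{1,\dots,i\}$ is the union of the leaf $\{i\}$ and the left siblings of the nodes on its path to the root. Let $\tilde Y(i)$ be the sum of $\tilde y$ over these intervals. Then $|\tilde Y-Y|\le\delta/12$. Moreover, as long as no event occurs at a proper sub-interval of $V$, the restriction of $\tilde Y$ to $V$ changes only by an additive constant.

For each active family, the procedure SEARCH maximizes the approximate left-hand side $\alpha_1\tilde Y_1(a)+\alpha_2\tilde Y_2(b)+\alpha_3\tilde Y_3(c)$ over $\mathcal R$. If the maximum exceeds $3\delta/4$, the maximizer is violated by more than $\delta/2$ and can be used for a step. Otherwise the whole family holds within $\delta$. Single inequalities are evaluated exactly. When no step is found, RELAX returns $y_t$. Its answers are therefore correct even when H2 fails.

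A *box* is a product of three tree intervals, called its *sides*. It is *mixed* if it meets both $\mathcal R$ and its complement, which can be decided from its corners. The *count* of a tree interval is the number of events at its proper sub-intervals since the family was activated. SEARCH starts from the whole index box and proceeds as follows.

1. A box disjoint from $\mathcal R$ returns nothing.
2. In a box contained in $\mathcal R$, the three indices are optimized separately.
3. A mixed box that was solved earlier, with the same three counts, returns its stored maximizer.
4. Any other mixed box is split along a non-singleton side of largest count. Both halves are solved recursively, and the better answer is stored and returned.

Rule 3 is valid because the objective has changed on the box only by a constant. Singletons have count 0, so the side split in rule 4 has the largest count of all three sides.

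**Theorem 5** *Under H1 and H2, RELAX answers all requests in total time $\hat O(T^2)$.*

**Proof.** *Number of events.* Let $N_V$ be the number of events at $V$, and let $\kappa(V)=\sum_{\theta\in V}\kappa(\theta)$. If the copy of $y(V)$ is set at time $t$ and next refreshed at time $t'$, then

$$\delta'^2<\big(y_{t'}(V)-y_t(V)\big)^2\le4\kappa(V)\sum_{\theta\in V}\Big(\sqrt{y_{t'}(\theta)}-\sqrt{y_t(\theta)}\Big)^2 .$$

Summing and using (4) gives $N_V\delta'^2\le4\kappa(V)^2$. Each coordinate lies in at most $h$ tree intervals, so

$$\sum_V\sqrt{N_V}\le2h\|\kappa\|_1/\delta'=\hat O(T).\tag{6}$$

In particular, there are $\hat O(T^2)$ events.

*Maintaining the vector.* We store $y$ in the trees with lazy multipliers. Multiplying an interval by a constant, or reading its mass, then costs $\hat O(1)$. During a round with start $y'$, we keep $\ln(y/y')$ as a list of weighted intervals, with $\hat O(1)$ entries per step. A retreat undoes half of each entry and passes the halved list to the enclosing round. Each entry is processed $O(k)$ times.

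Each node also stores the maximum of $(\tilde y(V)-\delta')/y(V)$ and the minimum of $(\tilde y(V)+\delta')/y(V)$ over the intervals $V$ in its subtree. These numbers are simply rescaled when the whole subtree is multiplied. Comparing them with 1 tells whether an event is due in the subtree, so each event is found in time $\hat O(1)$.

For rule 2, each tree interval stores a maximizer and a minimizer of $\tilde Y$. An event changes these only at its ancestors. All this work costs $\hat O(T^2)$.

*Cost of searching one family.* Fix a family $\mathcal F$. Apart from $\hat O(1)$ per search, its cost is $\hat O(1)$ per application of rule 4. Let $N_V(\mathcal F)$ count the events at $V$ while $\mathcal F$ is active, and let $S=S(\mathcal F)=\sum_V\sqrt{N_V(\mathcal F)}$.

Three collections of disjoint intervals, with $d_1,d_2,d_3$ members, form at most $d_1d_2+d_2d_3+d_1d_3$ mixed boxes. To see this, orient the indices so that $\mathcal R$ is closed downwards. A box that comes after a mixed box in all three coordinates is disjoint from $\mathcal R$. Thus each diagonal of the grid contains at most one mixed box. Tree intervals of equal depth are disjoint, so we may apply this bound to each of the $h^3$ triples of depths.

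It follows that rule 4 is applied at most $h^3\,\mathrm{size}(\mathcal F)$ times with all counts equal to 0.

Now consider an application in which the largest count lies in $[4^i,4^{i+1})$. Each side is either a root, or a child of an interval that was split higher up in the same search. That interval had the largest count in a box containing the present one, so its count is at least $4^i$.

The square roots of the final counts sum to at most $hS$. Hence at most $hS/2^i$ intervals ever reach the count $4^i$, and in the present case at least one does. There are therefore $O(hS/2^i)$ possible sides and $O(h^5S^2/4^i)$ possible mixed boxes. Counts never decrease, so each of these boxes is solved at most $3\cdot4^{i+1}$ times in this range. Summing over the $\hat O(1)$ values of $i$, rule 4 is applied $\hat O(\mathrm{size}(\mathcal F)+S^2)$ times.

*Sum over the families.* Let $\Gamma=\hat O(1)$ bound the number of simultaneously active families. Minkowski's inequality and (6) give

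$$\Big(\sum_{\mathcal F}S(\mathcal F)^2\Big)^{1/2}\le\sum_V\Big(\sum_{\mathcal F}N_V(\mathcal F)\Big)^{1/2}\le\sqrt\Gamma\sum_V\sqrt{N_V}=\hat O(T).$$

The sizes sum to $\hat O(T^2)$ by H1, and there are $\hat O(T^2)$ searches by H1 and Lemma 4. ■

### 3.5 The averaging procedure and the bound

A *run* with target $z\in[0,1]$ uses one copy of RELAX. For each class $g$ and each $0\le i\le k^2$, it allocates a sequence $A_{g,i}$ of length $T/2^i$. We write $f_g=A_{g,0}$. The following constraints are active throughout:

$$\begin{aligned}
&f_g(T)\le1,\qquad \sum_g\omega_gA_{g,k^2}(1)\ge z,\\
&A_{g,i}(c)\le\tfrac12A_{g,i-1}(a)+\tfrac12A_{g,i-1}(b)\qquad(i\ge1,\ a\ge2c-1,\ b\ge2c).
\end{aligned}\tag{7}$$

The first line consists of single inequalities and the second of families. If (7) holds within $\delta$, then $f$ is a profit vector and

$$m(f)\ge z-(k^2+1)/T.\tag{8}$$

Let $C=Hk^2+3$ and $\beta_\ell=E\,(C/M)^\ell$. The run calls the procedure AVERAGE($k$), which is defined recursively.

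AVERAGE(0) makes a request to RELAX and returns the part $f$ of the answer.

For $\ell\ge1$, AVERAGE($\ell$) sets $\tau=M^\ell$ and $\lambda=\tau/T$. It computes $f^1,\dots,f^M$ in turn and returns their average. Writing $p^i_j$ for the profits given by $f^i$, it obtains $f^i$ as follows.

1. Apply Theorem 3 with the weights $\mu_j(b)=2^{(p_j^1(b)+\dots+p_j^{i-1}(b))/\beta_{\ell-1}}$.
2. Allocate new sequences $Y_0,\dots,Y_H$, indexed by $P_0,\dots,P_H$ in increasing order. Activate the $H$ families and the single inequality
$$Y_{j-1}(a)+\lambda p_j(b)\le Y_j(c)\quad\text{whenever }a+w_j(b)\le c,\qquad Y_H(1)\le\lambda.\tag{9}$$
Here $p_j(b)=2^{e-g}f_g(b)$ refers to the variables of RELAX, and $Y_H(1)$ is the value at the checkpoint 1.
3. Let $f^i$ be the output of AVERAGE($\ell-1$), and then deactivate (9).

Reweighting the constraints in this way goes back to Clarkson [6]. Assadi [2] showed, for matchings, that few iterations suffice when the violations are bounded. Both use random samples of the constraints. Here the checkpoints replace the sample, and the recursion bounds the violations.

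**Theorem 6** *Every output of AVERAGE($\ell$) is a profit vector that satisfies (8) and has excess at most $\beta_\ell$.*

**Proof.** The output is an average of answers of RELAX. Hence it is a profit vector and satisfies (8). For $\ell=0$ its excess is at most $2H\le E=\beta_0$.

Let $\ell\ge1$ and $\beta=\beta_{\ell-1}$, so that $\beta\ge EM/\tau$. The exponents in the weights are at most $2M/\beta\le\tau$, as Theorem 3 requires.

The constraints (9) are active during the whole call that produces $f^i$. Averaging $Y_j/\lambda$ over the answers given in that call yields functions $\varphi_j$ that satisfy (2) with $f^i$, because $\delta/\lambda=1/\tau$.

Write $p^i(q)$ for the profit of a configuration $q$ under $f^i$, and let

$$\Phi_i=\sum_q2^{\sum_{i'\le i}(p^{i'}(q)-1)/\beta}.$$

The terms of $\Phi_{i-1}$ are proportional to the configuration weights used for $f^i$. By Theorem 3, we have $p^i(q)-1\le E/\tau\le\beta/M$ outside a fraction $1/M$ of this weight. By induction, $p^i(q)-1\le\beta$ for every $q$. Therefore

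$$\Phi_i\le\big(2^{1/M}+1/M\big)\Phi_{i-1}\le(1+2/M)\,\Phi_{i-1}.$$

Since $\Phi_0\le T^H$, we obtain $\Phi_M\le8T^H=2^C$. Each term of $\Phi_M$ obeys the same bound, so the average of the $f^i$ has excess at most $C\beta/M=\beta_\ell$. ■

**Theorem 7** *If $z\le m(f^*)$, the run finishes in time $\hat O(T^2)$.*

**Proof.** At level $\ell$, the system (9) is created $MT/\tau$ times. Each creation takes time $\hat O(\tau T)$, allocates $\hat O(\tau)$ coordinates, and activates families of total size $\hat O(\tau T)$. At most one such system per level is active at a time. The constraints (7) add $\hat O(T)$ coordinates and $\hat O(1)$ families of size $O(T^2)$. There are $T$ requests. Thus H1 holds. Reading and averaging the profit vectors costs $\hat O(T)$ per call, so the work outside RELAX is $\hat O(T^2)$.

For H2, take $f=f^*$ and obtain the $A_{g,i}$ by averaging consecutive pairs. For each system (9), let $Y_j(x)$ be $\lambda$ times the largest $f^*$-profit of a choice for slots $1,\dots,j$ with volume at most $x$. All constraints hold, and $Y_j\le\lambda$ because $f^*$ has excess at most 0.

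These sequences are non-negative and non-decreasing. They are therefore the prefix sums of a vector $y^*\ge0$, whose mass is the sum of their last entries. The sequences $A_{g,i}$ contribute at most $k^2(k^2+1)$. Each of the $k$ levels contributes at most $(MT/\tau)(H+1)\lambda=M(H+1)$. Hence H2 holds, and Theorem 5 applies. ■

We stop any run that exceeds the time bound of Theorem 7. The run with $z=0$ finishes, and a stopped run proves $z>m(f^*)$. Since $m(f^*)\le1$, a binary search over $z\in\{0,1/T,\dots,1\}$ finds, in $O(k^2)$ runs, a finished run with

$$z\ge m(f^*)-1/T.\tag{10}$$

Apply Lemma 2(b) to its output, with $\beta=\beta_k$. Let $u_k$ be the resulting DFF or the identity function, whichever has the larger value. On sorted input the total time is $O(n)+k^{ck}T^2$, for an absolute constant $c$. The new bound is

$$LB(I)=\lceil u_k(I)\rceil,\qquad k=\max\big\{i\ge2:\ i^{ci}\,4^{i^2}\le n\big\},\tag{11}$$

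with $LB=L_1$ if $n$ is too small for such a $k$ to exist.

## 4 Asymptotic Worst-Case Analysis of the New Fast Lower Bound

The asymptotic worst-case ratio of a lower bound $L$ is

$$r_\infty(L)=\lim_{s\to\infty}\ \inf\{L(I)/OPT(I):\ OPT(I)\ge s\}.$$

We first compare $u_k$ with the best DFF.

**Theorem 8** *Every instance satisfies $u_k(I)\ge(1-\hat O(1/T))\,L_{GG}(I)$. Consequently, given $\varepsilon\in(0,1/2)$ and a sorted instance with arbitrary real volumes, a DFF of value at least $(1-\varepsilon)L_{GG}(I)$ can be computed deterministically with $O(n)+\varepsilon^{-2-o(1)}$ unit-cost real operations.*

**Proof.** Let $f$ be the output of the selected run. By (8), (10), and Lemma 2(a),

$$W'\,(m(f)-2/T)\ge L_{GG}(I')-(k^2+5)\,W'/T.$$

We have $W'\le2L_{GG}(I')$. Also $\beta_k=EC^k/T=\hat O(1/T)$, because $E$ and $C$ are polynomial in $k$. Theorem 6 and Lemma 2(b) therefore give $u_k(I)\ge(1-\hat O(1/T))L_{GG}(I')$. Since $u_k(I)\ge W$ as well, Lemma 1 proves the first claim.

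For the second claim, take the least $k$ for which the bound on the relative error is at most $\varepsilon$. Consecutive values of $T$ differ by a factor $2^{O(k)}$, so $T=\hat O(1/\varepsilon)$ and $k=O(\sqrt{\log(1/\varepsilon)})$. Hence $\hat O(T^2)=\varepsilon^{-2-o(1)}$. ■

**Theorem 9** *On a sorted instance with arbitrary real volumes, $LB$ is computed deterministically with $O(n)$ unit-cost real operations, and*

$$0\le OPT(I)-LB(I)\le n^{-1/2+o(1)}\,OPT(I)+O\big(\log(2+OPT(I))\big).$$

*In particular, the error is at most $OPT(I)^{1/2+o(1)}$, and $r_\infty(LB)=1$.*

**Proof.** The time bound follows from (11), and $LB\le OPT$ because $u_k$ is a DFF. The maximality of $k$ in (11) gives $T=n^{1/2-o(1)}$. Theorem 8 and (1) now give the displayed inequality.

Finally, $OPT\le n$. For each fixed $\gamma\in(0,1/2)$ and all sufficiently large $OPT$, the first term is therefore at most $n^{-1/2+\gamma}OPT\le OPT^{1/2+\gamma}$. ■

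The maximum of $LB$ and the bounds of [7] is again fast. It dominates those bounds on every instance and keeps the guarantee of Theorem 9.

## 5 Limits of Fast Lower Bounds Based on Dual Feasible Functions

In *convolution verification*, we are given integers $A_i,B_j$ for $0\le i,j<m$, and $C_l$ for $0\le l\le2m-2$. We must decide whether there is a *violation*, that is, a pair with $A_i+B_j<C_{i+j}$. This is a standard decision form of $(\min,+)$-convolution [8]. The notation of this section is independent of that of Section 3.

**Theorem 10** *Let $0\le\alpha<1$. Suppose that a deterministic algorithm takes a sorted instance and returns, in time $n^{1+o(1)}$, the values $u(v_i)$ of a DFF with $u(I)\ge OPT(I)-O(OPT(I)^\alpha)$. Then convolution verification can be solved deterministically, in the same model of computation, in time $m^{1/(1-\alpha)+o(1)}$.*

**Proof.** Let $N$ be the least power of two with $N\ge512m$. We create one *large type* $t$ for each input number, with a *nominal size* $\iota_t$ and a perturbation $d_t$:

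| Input number | $\iota_t$ | $d_t$ |
|---|---|---|
| $A_i$ | $19N/64+i$ | $A_i$ |
| $B_j$ | $20N/64+j$ | $B_j$ |
| $C_l$ | $25N/64+1-l$ | $1-C_l$ |

Three large types have nominal total $N+1$ exactly when they come from some $A_i$, $B_j$, and $C_{i+j}$.

Let $X=\max\{1,\max_t|d_t|\}$ and $Z=16XN$. Before normalization, the bin capacity is $NZ+Z/4$, and type $t$ has volume $Z\iota_t-Z/4+d_t$. We also use *fillers* of nominal size $2^e<N$ and volume $2^e(Z+4X)$.

Every multiset of nominal total at most $N$ fits in a bin. Suppose that a multiset of nominal total at least $N+1$ fits. Four large items do not fit together. With at most two, the volume would be at least $NZ+Z/2-2X$, which is too much. So there are exactly three. Comparing the volume with the capacity then shows that the nominal total is $N+1$, that there is no filler, and that the three perturbations have sum at most 0. Thus the multisets that fit and have nominal total above $N$ correspond exactly to the violations.

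The *base bin* of type $t$ contains one item of that type and the fillers given by the binary digits of $N-\iota_t$. Let $c\,OPT^\alpha$ bound the error of the algorithm. Choose an integer $K\ge4m$ with $K=O(m^{1/(1-\alpha)})$ such that $\Delta=c(2K)^\alpha$ satisfies $3N\Delta\le K/10$.

Give each large type the weight $w_t=1$, and repeat the following iteration.

1. Form the instance with the items of $n_t=\lceil Kw_t/\sum_{t'}w_{t'}\rceil$ base bins of each type $t$. Note that $\sum_tn_t\le2K$.
2. Sort the items and run the algorithm. Let $\sigma_t\ge0$ be 1 minus the total value of $u$ on the base bin of type $t$.
3. If $\sum_tn_t\sigma_t>\Delta$, report a violation. Otherwise double the weight of each type with $\sigma_t\ge1/(3N)$.

If there is no violation, then $OPT=\sum_tn_t$, so $\sum_tn_t\sigma_t=OPT-u(I)\le\Delta$. Every report is therefore correct.

In an iteration without a report, the doubled types account for at most $3N\Delta\le K/10$ base bins. Hence the total weight grows by a factor of at most 1.1.

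Now fix a violation. Since $N/2^e$ fillers of nominal size $2^e$ fit in a bin, each has value at most $2^e/N$. An item of type $t$ thus has value at least $\iota_t/N-\sigma_t$. The three types of the violation fit together and have nominal total $N+1$, so their numbers $\sigma_t$ sum to at least $1/N$. One of the three is therefore doubled in every iteration without a report.

After $R$ such iterations we would have $2^{R/3}\le4m\cdot1.1^R$, which fails for some $R=O(\log m)$. If nothing has been reported by then, there is no violation. Each instance has $O(K\log m)$ items, which gives the time bound. ■

For $\alpha<1/2$, Theorem 10 gives a truly subquadratic algorithm. No such algorithm was known before the recent algebraic work of Alman and Vassilevska Williams [1]. In view of that work, the theorem does not show that the exponent 1/2 is optimal. It shows that any fast method producing DFFs with a smaller exponent would itself give an algorithm of this kind.

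## 6 Conclusions

A deterministic fast lower bound can come within $OPT^{1/2+o(1)}$ bins of the optimum, with no restriction on the volumes. It is obtained by computing an almost optimal dual feasible function for the given instance.

The result is asymptotic and counts real operations. The hidden factors are large, no computational experiments were made, and the algorithm does not construct a packing. We leave open whether a deterministic fast lower bound for real volumes can have an error exponent below 1/2, and whether Theorem 10 extends to bounds that return only a number.

## References

[1] J. Alman, V. Vassilevska Williams, Truly subquadratic 3SUM and truly subcubic APSP via triangles in sparse lopsided graphs, arXiv:2610.06783 (2026).

[2] S. Assadi, A simple $(1-\varepsilon)$-approximation semi-streaming algorithm for maximum (weighted) matching, in: Proceedings of SOSA, 2024.

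[3] T. Chavdarova, M. Pagliardini, S. U. Stich, F. Fleuret, M. Jaggi, Taming GANs with Lookahead-Minmax, in: Proceedings of ICLR, 2021.

[4] B. Chen, B. Srivastava, An improved lower bound for the bin packing problem, Discrete Applied Mathematics 66 (1996) 81–94.

[5] S. Chubanov, A strongly polynomial algorithm for linear systems having a binary solution, Mathematical Programming 134 (2012) 533–570.

[6] K. L. Clarkson, Las Vegas algorithms for linear and integer programming when the dimension is small, Journal of the ACM 42 (1995) 488–499.

[7] T. G. Crainic, G. Perboli, M. Pezzuto, R. Tadei, New bin packing fast lower bounds, Computers and Operations Research 34 (2007) 3439–3457.

[8] M. Cygan, M. Mucha, K. Węgrzycki, M. Włodarczyk, On problems equivalent to $(\min,+)$-convolution, ACM Transactions on Algorithms 15 (2019) 14:1–14:25.

[9] F. Eisenbrand, G. Shmonin, Carathéodory bounds for integer cones, Operations Research Letters 34 (2006) 564–568.

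[10] S. P. Fekete, J. Schepers, New classes of fast lower bounds for bin packing problems, Mathematical Programming 91 (2001) 11–31.

[11] W. Fernandez de la Vega, G. S. Lueker, Bin packing can be solved within $1+\varepsilon$ in linear time, Combinatorica 1 (1981) 349–355.

[12] P. C. Gilmore, R. E. Gomory, A linear programming approach to the cutting stock problem, Operations Research 9 (1961) 849–859.

[13] P. Gopalan, A. Klivans, R. Meka, D. Štefankovič, S. Vempala, E. Vigoda, An FPTAS for #Knapsack and related counting problems, in: Proceedings of FOCS, 2011.

[14] R. Hoberg, T. Rothvoss, A logarithmic additive integrality gap for bin packing, in: Proceedings of SODA, 2017; arXiv:1503.08796.

[15] K. Jansen, S. E. J. Kraft, A faster FPTAS for the unbounded knapsack problem, European Journal of Combinatorics 68 (2018) 148–174; arXiv:1504.04650.

[16] N. Karmarkar, R. M. Karp, An efficient approximation scheme for the one-dimensional bin-packing problem, in: Proceedings of FOCS, 1982.

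[17] N. Littlestone, Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm, Machine Learning 2 (1988) 285–318.

[18] S. Martello, P. Toth, Lower bounds and reduction procedures for the bin packing problem, Discrete Applied Mathematics 28 (1990) 59–70.

[19] OpenAI, Additive hardness and unbounded configuration gaps in bin packing, preprint, github.com/openai/math (2026).

[20] S. A. Plotkin, D. B. Shmoys, É. Tardos, Fast approximation algorithms for fractional packing and covering problems, Mathematics of Operations Research 20 (1995) 257–301.

[21] J. M. Valério de Carvalho, Exact solution of bin-packing problems using column generation and branch-and-bound, Annals of Operations Research 86 (1999) 629–659.

[22] M. R. Zhang, J. Lucas, G. Hinton, J. Ba, Lookahead optimizer: $k$ steps forward, 1 step back, in: Proceedings of NeurIPS, 2019.

## Annex: Procedures

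**Algorithm 1** LB

```
Input I: instance with sorted volumes
choose k by (11); if there is no such k, or I' is empty, return L1
build the classes, representatives and slots
binary search over z in {0, 1/T, ..., 1}:
    start a new copy of RELAX and activate (7)
    call AVERAGE(k), with the time limit of Theorem 7
    if the call finishes, keep its output f and raise z; else lower z
build u from the last kept f by Lemma 2(b)
return the ceiling of max{u(I), W}
```

**Algorithm 2** AVERAGE

```
Input l: level
if l = 0, return the part f of the answer of RELAX
for i = 1, ..., M:
    compute the option weights from f^1, ..., f^(i-1)
    compute the checkpoints of Theorem 3 with tau = M^l
    allocate Y_0, ..., Y_H and activate (9)
    f^i = AVERAGE(l - 1)
    deactivate (9)
return (f^1 + ... + f^M) / M
```

**Algorithm 3** RELAX (one request)

```
y, t: current vector and step counter, kept between requests
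repeat:
    process all events that are due
    call SEARCH on each active family
    evaluate each active single inequality
    if no inequality qualifies for a step, return y
    let s be the coefficient vector of one that does
    y = y * exp(-eta * s);  t = t + 1
    for i = 1, 2, ... while M^i divides t:
        y = sqrt(y * y_(t - M^i))
```
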